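# Identification from Total Sales in Consumer Networks with Nonlinear Utilities: Two Price Instruments Generically Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing over a consumer network requires knowing who influences whom and how each consumer responds. We ask whether a seller can learn this from total sales alone, when the directed, signed network and all $N$ utility functions are unknown. We assume that $N$ is known, that utilities are smooth, and that the equilibrium is interior and regular. For linear–quadratic utilities the answer is no. For generic networks and utilities we prove that it is yes, and that two price instruments suffice whatever the value of $N$. Outside the zero set of one polynomial, every link weight and every individual demand slope is a rational function of the derivatives of total sales of order at most $2N^2$. The two instruments are a base price and the scale of a personalized coupon. An A/B price test with equal arms also identifies a generic market, up to relabeling within arms. A linear rank condition extends identification, still for generic utilities, to specific networks. With $N$ instruments and a nonsingular Hessian of total sales, genericity can be replaced by an explicit condition that logit, Stone–Geary and isoelastic utilities satisfy. Finally, in a fixed generic market with sufficiently smooth utilities, the network can be estimated at rate $T^{-1/2}$ from $T$ noisy sales totals.

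## 1 Introduction and Related Work

A discount to one consumer changes the purchases of her peers. The theory of network pricing explains how a seller should exploit this, provided that she knows the network. Often she does not, and her records show only how much was sold under each price schedule.

Bracale and Michailidis (2026) extend the theory to heterogeneous nonlinear utilities and to directed, signed networks. They also study how to learn the utilities. Their procedure takes the network as known, varies all $N$ prices, and observes all $N$ purchases.

We remove these three requirements together. Our seller knows neither the network nor the utilities. She moves prices in two directions only, and records one number, total sales. In the linear–quadratic model, total sales are affine in prices, so this experiment returns two slopes. We show that for generic utilities the same experiment determines all $N(N-1)$ link weights and the local shape of every consumer's demand. No functional form is imposed on the competing explanations of the data.

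**Prior Work on Pricing and Identification in Networks.** Candogan, Bimpikis and Ozdaglar (2012) and Bloch and Quérou (2013) derive optimal prices on a known network. The study of identification starts with Manski (1993), and Brock and Durlauf (2001) observed that nonlinearity can resolve his reflection problem. Graham (2008) identifies a scalar social multiplier from variance restrictions.

Two papers on unknown networks are closest to our question. De Paula, Rasul and Souza (2019) identify the whole network in a linear model, using every individual's outcome and covariates that vary in $N$ independent directions. Ata, Belloni and Candogan (2018) study a linear–quadratic seller who sees the purchases of only some consumers. They estimate a reduced matrix on those consumers and point out that the full network is not identified. Outside the network setting, Chiappori and Ekeland (2009) obtain generic identification of members' welfare from the demand of an efficient group, under exclusion restrictions.

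**Prior Work on Hidden Nonlinear Units.** Our consumers resemble hidden units of a neural network. Fefferman (1994) and Vlačić and Bölcskei (2021) identify feed-forward networks with a known activation function. Unknown univariate functions are treated for ridge sums by Diaconis and Shahshahani (1984) and for nested additive models by Horowitz and Mammen (2007). Two recent preprints treat shallow Kolmogorov–Arnold networks (arXiv:2612.09318, arXiv:2612.38050), and the first notes the connection with web geometry. None of these models has feedback. In ours, every hidden function may enter the argument of every other, and the number of hidden units is unrestricted while the input has dimension two.

The **key contributions** are the following.

1. **Identification from two instruments.** For generic markets we recover the network and the demand slopes from derivatives of total sales of order at most $2N^2$ (Theorem 1). For generic utilities, a finite order suffices at any specific network that satisfies a rank condition (Theorem 2).
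2. **Explicit conditions and obstructions.** With $N$ instruments we replace genericity by a nonsingular Hessian and a condition on each utility (Theorem 3). Identification can fail with one instrument, with an unbalanced A/B test, and for special nonlinear utilities (Proposition 2).
3. **Counterfactuals and estimation.** Under these conditions, total sales determine each consumer's response to all nearby personalized prices. For analytic responses that vanish at high prices, they determine the whole market (Corollary 1). In a fixed generic smooth market, the network is estimable at the parametric rate (Theorem 4).

**General notation.** Matrices and vectors are bold. For $\mathbf a,\mathbf b\in\mathbb R^m$ we put $\mathbf a\wedge\mathbf b=\mathbf a\mathbf b^\top-\mathbf b\mathbf a^\top$, which vanishes exactly when the two vectors are linearly dependent. The list of partial derivatives of $S$ of orders $1,\dots,K$ is denoted $j^KS$.

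## 2 Problem Formulation

**Model Setup.** There are $N\ge2$ consumers. Following Bracale and Michailidis (2026), consumer $i$ has utility
$$u_i=\Big(a_i-b_ip_i+\delta\sum_jg_{ij}x_j\Big)x_i-h_i(x_i),$$
where $b_i>0$, $g_{ii}=0$ and $h_i''>0$. Rescaling $u_i$ does not change behavior, so we measure utility in money and set
$$w_{ij}=\delta g_{ij}/b_i,\qquad \psi_i=(h_i'-a_i)/b_i,\qquad f_i=\psi_i^{-1}.$$
We call $\mathbf W=(w_{ij})$ the *network* and $f_i$ the *response* of consumer $i$. Any real matrix with zero diagonal is allowed as a network.

**Consumer equilibrium.** An interior equilibrium solves
$$x_i=f_i(v_i),\qquad \mathbf v=-\mathbf p+\mathbf W\mathbf x. \tag{1}$$
It is *regular* if $\mathbf I-\mathbf W\mathbf Y$ is invertible, where $\mathbf Y=\operatorname{diag}(f_i'(v_i))$. The contraction condition and the variational condition of Bracale and Michailidis each imply regularity.

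A *$C^K$ market* consists of a network, $C^K$ responses, and a regular interior equilibrium at given baseline prices $\mathbf p^0$. By the implicit function theorem, this equilibrium continues to a $C^K$ function $\mathbf x^\star(\mathbf p)$ near $\mathbf p^0$. At the baseline we write
$$z_{ik}=f_i^{(k)}(v_i),\qquad \mathbf z^K=(z_{ik})_{i\le N,\ 1\le k\le K}.$$
The numbers $z_{i1}$ are the *slopes*.

**Seller's data.** A *design* is a matrix $\mathbf L\in\mathbb R^{N\times m}$ with $m\ge2$ and nonzero rows $\mathbf l_i$, such that two rows are proportional only if they are equal. The seller controls $m$ instruments $\boldsymbol\theta$, posts $\mathbf p^0-\mathbf L\boldsymbol\theta$, and observes
$$S(\boldsymbol\theta)=\sum_ix_i^\star(\mathbf p^0-\mathbf L\boldsymbol\theta).$$
Two examples have $m=2$:

- In a *coupon design*, $\mathbf l_i=(1,c_i)$ with distinct $c_i$.
- In an *A/B test*, each row is $(1,0)$ or $(0,1)$.

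Total sales cannot distinguish the names of consumers with equal rows. Let $\Gamma$ be the group of permutations $\tau$ with $\mathbf l_{\tau(i)}=\mathbf l_i$ for all $i$. It is trivial for a coupon design.

**Definition 1.** A $C^K$ market is *identified at order $K$* if every $C^K$ market with $N$ consumers and the same $j^KS(\mathbf 0)$ has the same network and slopes, after a relabeling in $\Gamma$.

The competing market in this definition need not be generic, sparse, or close to the true one.

### 2.1 Separating designs

**Definition 2.** The design $\mathbf L$ *separates* $\mathbf W$ if the following hold.

- **(S1)** If $i\ne j$ and $\mathbf l_i=\mathbf l_j$, then $w_{ik}\ne w_{jk}$ for some $k$ with $\mathbf l_k\ne\mathbf l_i$.
- **(S2)** The only $\boldsymbol\alpha$ satisfying $\sum_j\alpha_j\mathbf l_j\mathbf l_j^\top=0$ and $\sum_jw_{ji}\alpha_j\,\mathbf l_j\wedge\mathbf l_i=0$ for all $i$ is $\boldsymbol\alpha=\mathbf 0$.
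- **(S3)** For every reordering $\tilde{\mathbf l}_1,\dots,\tilde{\mathbf l}_N$ of the rows, no $\boldsymbol\eta\ne\mathbf 0$ satisfies
$$\sum_j\eta_j\tilde{\mathbf l}_j=\mathbf 0,\qquad \sum_jw_{ij}\eta_j\,\tilde{\mathbf l}_j\wedge\tilde{\mathbf l}_i=\mathbf l_i\wedge\tilde{\mathbf l}_i\quad\text{for all }i. \tag{2}$$

These are finitely many rank conditions, and they do not involve the utilities.

**Proposition 1 (Separating designs).**

(a) If $m=2$ and no row is shared by more than $N/2$ consumers, then $\mathbf L$ separates almost every network. For even $N$, it also separates almost every symmetric network.

(b) If $m=2$ and the rows are distinct, then $\mathbf L$ separates almost every weighting of any directed graph whose vertices can be covered by disjoint directed cycles.

(c) If every row and every column of $\mathbf W$ has between $1$ and $d$ nonzero entries, then almost every design with $m=d+2$ separates $\mathbf W$.

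## 3 Identification with few price instruments

**Theorem 1 (Two instruments).** Let $m=2$, suppose that no row of $\mathbf L$ is shared by more than $N/2$ consumers, and put $K=2N^2$. There is a nonzero real polynomial $\Delta(\mathbf W,\mathbf z^K)$, depending only on $\mathbf L$, with the following properties.

1. Every $C^K$ market with $\Delta\ne0$ is identified at order $K$.
2. Suppose also that the rows of $\mathbf L$ are distinct. Then there is a vector $\mathcal R$ of rational functions, depending only on $\mathbf L$, such that whenever $\Delta\neq0$ its denominators are nonzero and
$$(\mathbf W,z_{11},\dots,z_{N1})=\mathcal R\big(j^KS(\mathbf 0)\big).$$

The condition $\Delta\ne0$ defines an open, dense set of full measure. It is therefore preserved under small changes of the network and small $C^K$ changes of the responses.

**Remark 1.** Two instruments supply $K(K+3)/2$ derivatives of order at most $K$, and there are $N(N-1)$ weights. Any formula of this kind therefore needs $K$ at least linear in $N$.

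Sparse, symmetric and unweighted networks form sets of measure zero, so Theorem 1 need not cover them. The next result treats one network at a time.

**Theorem 2 (A specific network).** Suppose that $\mathbf L$ separates $\mathbf W$. There are an integer $K$ and a nonzero real polynomial $\Delta(\mathbf z^K)$ such that every $C^K$ market with network $\mathbf W$ and $\Delta\ne0$ is identified at order $K$.

For example, take any undirected network with maximum degree $d$ and no isolated consumer. By Proposition 1(c), $d+2$ random instruments identify it for generic utilities, whatever its size and weights.

Both theorems rest on the following argument. Perturbing $f_i$ changes total sales, to first order, by a fixed multiplier times an arbitrary function of $v_i$. When the Taylor coefficients of the responses are independent indeterminates, a competing market must reproduce infinitely many such perturbations. It can do so only if one of its consumers has an index with the same level sets as $v_i$. We then show that the only additive relations among functions of $v_1,\dots,v_N$ are linear combinations of the equilibrium equations. A finite-dimensional ambiguity remains, and (S3) removes it.

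**Proposition 2 (Obstructions).**

(a) *One instrument.* If prices are $\mathbf p^0-\theta\mathbf l$ with all $l_i>0$, and $S'(0)>0$, then a market with the empty network has the same $S$ near $0$.

(b) *Linear–quadratic utilities.* If all responses are affine and total sales strictly decrease in each price, then a market with the empty network has the same total sales at all prices near $\mathbf p^0$.

(c) *Rank failure.* Suppose that (2) has a nonzero solution for $\tilde{\mathbf L}=\mathbf L$. Consider a $C^2$ market with $f_j''\ne0$ and $\nabla_{\boldsymbol\theta}v_j\ne\mathbf 0$ at the baseline, for all $j$. It lies in a one-parameter family of markets with the same $S$ near $\mathbf 0$, along which individual demands change by more than constants. This applies to every network under an A/B test whose arms differ in size by two or more.

(d) *Special nonlinear utilities.* Let $N=2$, $f_1(v)=\ln(1+e^v)$ and $f_2(v)=-\ln(1+e^{-v})$, with consumption measured from a reference level. The empty network and the network $w_{12}=w_{21}=-1$ give the same total sales whenever $p_1>p_2$.

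Thus, for even $N$, an A/B test identifies a generic market if and only if its arms are equal. Part (d) shows that nonlinearity alone does not suffice, so some exceptional set is unavoidable.

## 4 Identification with fully personalized prices

A generic statement says nothing about a named utility function. When the seller can move every price, we can describe the possible exceptions.

If $\psi_i''\ne0$ at the baseline, then locally $\psi_i''=\rho_i(\psi_i')$ for a unique function $\rho_i$. Call consumer $i$ *exceptional* if $\rho_i$ agrees with a rational function near the baseline value of $\psi_i'$.

**Theorem 3 (An explicit condition).** Let $\mathbf L=\mathbf I_N$, and consider a $C^{2N}$ market in which $\nabla^2S(\mathbf 0)$ is nonsingular. Then $\psi_j''\ne0$ at the baseline for every $j$. If consumer $i$ is not exceptional, every $C^{2N}$ market with the same $S$ near $\mathbf 0$ has the same $i$-th column of $\mathbf W$. If no consumer is exceptional, every such market has the same network, and the same slopes at all nearby prices.

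**Remark 2.** The proof shows that the Hessian is nonsingular exactly when $\psi_j''\ne0$ and $\partial S/\partial\theta_j\ne0$ for every $j$. None of the following utilities is exceptional.

| Utility | $\rho(t)$, up to a constant factor |
|---|---|
| Logit, at $x\ne1/2$ | $t^2\sqrt{1-4/(bt)}$ |
| Stone–Geary | $t^{3/2}$ |
| Isoelastic, $0<\gamma\le1$ | $t^{(\gamma+2)/(\gamma+1)}$ |

The two consumers in Proposition 2(d) are exceptional, with $\rho(t)=\pm t(1-t)$.

## 5 Seller optimization and estimation with an unknown network

The seller experiments in $m$ directions, but she wants to choose prices in all $N$.

**Corollary 1 (Counterfactual prices).** Consider a market with $\Delta\ne0$ in Theorem 1 or 2, or a market as in Theorem 3 with no exceptional consumer. Let a second market, of the same smoothness, have the same $S$ near $\mathbf 0$. After a relabeling in $\Gamma$, the following hold.

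1. There is a constant vector $\mathbf c$ with $\sum_ic_i=0$ such that $\tilde{\mathbf x}^\star(\mathbf p)=\mathbf x^\star(\mathbf p)+\mathbf c$ for all $\mathbf p\in\mathbb R^N$ near $\mathbf p^0$.
2. If the responses in both markets are real analytic on $\mathbb R$ and tend to $0$ at $-\infty$, then the two markets have identical networks and responses.

In the second case, a coupon design determines the whole pricing problem, and hence the optimal personalized prices.

We turn to noisy data. Fix a coupon design, and let $U$ be a closed square around $\mathbf 0$ on which the equilibrium is interior and regular and $\Delta\ne0$, with $\Delta$ from Theorem 1. Every small enough square qualifies if $\Delta\ne0$ at the baseline. The seller observes independent, identically distributed pairs $(\boldsymbol\theta_t,y_t)$, $t\le T$, where
$$\boldsymbol\theta_t\sim\operatorname{Unif}(U),\qquad \mathbb E[y_t\mid\boldsymbol\theta_t]=S(\boldsymbol\theta_t),$$
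and $\mathbb E[y_t^2\mid\boldsymbol\theta_t]$ is bounded.

Put $K=2N^2$, $s=3K+9$ and $h=T^{-1/(4K+16)}$. Let $\varphi$ be a smooth, compactly supported kernel of order $s$, and write $\varphi_h=h^{-2}\varphi(\cdot/h)$. Let $\omega$ be a smooth probability density supported in the interior of $U$. With $\mathcal R_W$ the network part of $\mathcal R$, define
$$\widehat S(\boldsymbol\theta)=\frac{|U|}{T}\sum_ty_t\,\varphi_h(\boldsymbol\theta-\boldsymbol\theta_t),\qquad \widehat{\mathbf W}=\int\omega(\boldsymbol\theta)\,\mathcal R_W\big(j^K\widehat S(\boldsymbol\theta)\big)\,d\boldsymbol\theta.$$
Set $\widehat{\mathbf W}=0$ if a denominator vanishes on the support of $\omega$.

**Theorem 4 (Parametric rate).** In this setting, if the responses are $C^s$, then $\sqrt T(\widehat{\mathbf W}-\mathbf W)$ converges in distribution to a centered Gaussian matrix as $T\to\infty$ with the market fixed.

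Estimating high derivatives does not slow the rate, because the same network is recovered at every $\boldsymbol\theta$. Averaging then lets us integrate the derivatives by parts, as in Powell, Stock and Stoker (1989).

## 6 Future directions: addressing limitations

These results show what total sales determine. They do not give a practical method for large networks. We have no closed form for $\Delta$ or $\mathcal R$, and no bound on the order $K$ in Theorem 2. The variance in Theorem 4 is not controlled as $N$ grows, and we expect it to be very large. It would be valuable to know how many instruments make the sample size polynomial in $N$.

Noise enters only through recorded sales, so shocks inside the equilibrium equations are not covered. Neither are corner solutions. Finally, Theorem 3 needs $N$ instruments. We do not know whether two suffice when the true utilities are logit and the competing utilities are arbitrary.

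## 7 Broader Impact

Sales totals are often treated as anonymous. Our results show that, in principle, sufficiently precise totals from a simple price experiment can reveal individual tastes and social ties. Aggregation alone should therefore not be regarded as a formal privacy guarantee.

# Appendix

**Appendix Roadmap.** Appendix A verifies the rank conditions. Appendix B proves the central uniqueness statement for formal power series. Appendix C passes to finitely many derivatives. Appendices D, E and F prove Proposition 2, Theorem 3 and Theorem 4.

## A Proof of Proposition 1

**Parts (a) and (b).** For a reordering $\tilde{\mathbf L}$, define
$$\mathbf A(\tilde{\mathbf L})_{ij}=w_{ij}\det(\tilde{\mathbf l}_j,\tilde{\mathbf l}_i),\qquad r_i=\det(\mathbf l_i,\tilde{\mathbf l}_i).$$
A failure of (S1) gives two equal rows of $\mathbf A(\mathbf L)$. A failure of (S2) gives a nonzero vector in the kernel of $\mathbf A(\mathbf L)^\top$. System (2) reads $\tilde{\mathbf L}^\top\boldsymbol\eta=\mathbf 0$ and $\mathbf A(\tilde{\mathbf L})\boldsymbol\eta=\mathbf r$. So it suffices that, for each $\tilde{\mathbf L}$,
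$$\mathbf A(\tilde{\mathbf L})\text{ is invertible, and}\quad \tilde{\mathbf L}^\top\mathbf A(\tilde{\mathbf L})^{-1}\mathbf r\ne\mathbf 0\ \text{ if }\ \mathbf r\ne\mathbf 0.$$
This condition is Zariski open on the relevant linear space of networks. It is therefore enough to exhibit one network for each $\tilde{\mathbf L}$.

Choose a permutation $\pi$ with $\tilde{\mathbf l}_{\pi(i)}\ne\tilde{\mathbf l}_i$ for all $i$, such that the entries $(i,\pi(i))$ are allowed. In (b), use the cycle cover. In (a), list the consumers so that equal rows are adjacent, and shift cyclically by $\lfloor N/2\rfloor$.

Put nonzero weights on these entries only, and write $\kappa_i=\mathbf A(\tilde{\mathbf L})_{i\pi(i)}$. Then $\mathbf A(\tilde{\mathbf L})$ is invertible and
$$\tilde{\mathbf L}^\top\mathbf A(\tilde{\mathbf L})^{-1}\mathbf r=\sum_i(r_i/\kappa_i)\,\tilde{\mathbf l}_{\pi(i)}.$$
If $\mathbf r\ne\mathbf 0$, this is nonzero for suitable $\kappa_i$.

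For even $N$ in (a), $\pi$ is an involution, and symmetry of $\mathbf W$ means $\kappa_{\pi(i)}=-\kappa_i$. Each pair then contributes $(r_i\tilde{\mathbf l}_{\pi(i)}-r_{\pi(i)}\tilde{\mathbf l}_i)/\kappa_i$, which vanishes only if $r_i=r_{\pi(i)}=0$. The same conclusion follows.

**Part (c).** For almost every $\mathbf L$, every set of at most $d+2$ rows is linearly independent. Then (S1) is vacuous.

For (S2), fix $j$ and pick $i$ with $w_{ji}\ne0$. The $i$-th equation says that $\sum_kw_{ki}\alpha_k\mathbf l_k$ is a multiple of $\mathbf l_i$. At most $d+1$ rows are involved, so $\alpha_j=0$.

In (2), the $i$-th equation says that $\mathbf l_i-\sum_jw_{ij}\eta_j\tilde{\mathbf l}_j$ is a multiple of $\tilde{\mathbf l}_i$. At most $d+2$ rows are involved, so $w_{ij}\eta_j\in\{0,1\}$ for all $j$. Since no column of $\mathbf W$ is zero, $\boldsymbol\eta$ lies in a finite set that depends only on $\mathbf W$. For almost every $\mathbf L$, no nonzero member of this set satisfies $\tilde{\mathbf L}^\top\boldsymbol\eta=\mathbf 0$ for any reordering. ∎

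## B Uniqueness for formal markets

### B.1 Setting

Let $\Omega\supseteq\mathbb R$ be a field, let $R=\Omega[[\theta_1,\dots,\theta_m]]$, and let $\mathfrak m\subset R$ consist of the series without constant term. A *formal market* over $\Omega$ is a zero-diagonal matrix $\mathbf W$ over $\Omega$ together with series
$$f_i(t)=\sum_{k\ge1}z_{ik}t^k/k!,\qquad z_{ik}\in\Omega,$$
such that $\det(\mathbf I-\mathbf W\operatorname{diag}(z_{i1}))\ne0$. By the formal implicit function theorem, the system
$$\mathbf v=\mathbf L\boldsymbol\theta+\mathbf W\mathbf x,\qquad x_i=f_i(v_i) \tag{3}$$
has a unique solution with entries in $\mathfrak m$. This is (1), written in deviations from the baseline. Put
$$S=\sum_ix_i,\qquad \mathbf Y=\operatorname{diag}(f_i'(v_i)),\qquad \mathbf q^\top=\mathbf 1^\top(\mathbf I-\mathbf Y\mathbf W)^{-1},\qquad \mathbf n_i=\nabla v_i(\mathbf 0).$$
The Jacobian of $\mathbf v$ is $(\mathbf I-\mathbf W\mathbf Y)^{-1}\mathbf L$.

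For a multi-index $\nu\ne0$, the derivative $S_\nu=\partial^\nu S(\mathbf 0)$ is a real polynomial in $\mathbf W$, $\mathbf z^{|\nu|}$ and the reciprocal of the determinant above. By the chain rule, the same polynomial gives this derivative in every real $C^{|\nu|}$ market.

Fix a field $E\supseteq\mathbb R$ and a network $\mathbf W$ over $E$ that $\mathbf L$ separates. Since (S1)–(S3) are rank conditions, they persist over extensions of $E$. Let the $z_{ik}$ be independent indeterminates, and put $F=E(z_{ik}:i\le N,\,k\ge1)$. We call the resulting formal market *universal*. In the rest of Appendix B, symbols without tildes refer to it, and $\Omega$ is any extension of $F$.

**Proposition 3.** Every formal market $(\tilde{\mathbf W},\tilde f)$ over $\Omega$ with $\tilde S=S$ equals the universal market after a relabeling in $\Gamma$.

We will differentiate identities with respect to their coefficients, a device familiar from Ax (1971). Fix a transcendence basis $\mathcal B$ of $\Omega$ over $F$. The derivation $k!\,\partial/\partial z_{ik}$ of $F(\mathcal B)$ extends uniquely to a derivation $\partial_{ik}$ of $\Omega$. Each element of $\Omega$ is algebraic over a field generated over $E(\mathcal B)$ by finitely many of the $z_{ik}$. Hence **each element of $\Omega$ is killed by $\partial_{ik}$ for all large $k$**.

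Let $\partial=\partial_{ik}$ act on series coefficient by coefficient. Then $\partial(g(u))=(\partial g)(u)+g'(u)\,\partial u$ for $u\in\mathfrak m$. Applying $\partial$ to (3) gives $\partial\mathbf x=v_i^k\mathbf e_i+\mathbf Y\,\partial\mathbf v$ and $\partial\mathbf v=\mathbf W\,\partial\mathbf x$. Therefore
$$\partial_{ik}S=q_iv_i^k,\qquad \partial_{ik}\mathbf v=(\mathbf I-\mathbf W\mathbf Y)^{-1}\mathbf W\mathbf e_i\,v_i^k. \tag{4}$$

### B.2 Three lemmas

**Lemma 1 (Nondegeneracy).** The vectors $\mathbf n_i$ are pairwise linearly independent, and $q_i(\mathbf 0)\ne0$. The only $\boldsymbol\alpha\in R^N$ satisfying
$$\sum_j\alpha_j\nabla v_j\,\mathbf l_j^\top=0,\qquad \sum_jw_{ji}\alpha_j\,\nabla v_j\wedge\nabla v_i=0\quad\text{for all }i \tag{5}$$
is zero.

*Proof.* The constant terms of the series involved are rational functions of the slopes $(z_{11},\dots,z_{N1})$. To show that such a function is nonzero, it suffices to evaluate it at one point.

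At zero slopes, $q_i(\mathbf 0)=1$ and $\mathbf n_i=\mathbf l_i$. This settles the claim on $q_i$, and the pairs with $\mathbf l_i\ne\mathbf l_j$. If $\mathbf l_i=\mathbf l_j$, take $k$ from (S1) and evaluate at the slope vector $\mathbf e_k$. Since $w_{kk}=0$, we get $\mathbf n_i=\mathbf l_i+w_{ik}\mathbf l_k$ and $\mathbf n_j=\mathbf l_i+w_{jk}\mathbf l_k$, which are independent.

At $\boldsymbol\theta=\mathbf 0$ and zero slopes, (5) becomes the system in (S2). So some $N\times N$ minor of (5) is a nonzero element of the domain $R$. ∎

The next lemma is a weighted version of the classical fact that a web has finite rank (see Pereira and Pirio, 2015). We give a direct proof, which allows the $u_j$ to be singular or mutually dependent.

**Lemma 2 (Level sets).** Let $t\in\mathfrak m$ have nonzero linear part, let $u_1,\dots,u_n\in\mathfrak m\setminus\Omega[[t]]$, and let $r_0,\dots,r_n\in R$. If
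$$r_0t^k\in\sum_{j=1}^nr_j\,\Omega[[u_j]]$$
for infinitely many $k$, then $r_0=0$.

*Proof.* Suppose that $r_0\ne0$, and discard the terms with $r_j=0$. Complete $t$ to formal coordinates $(t,s_2,\dots,s_m)$. Each $u_j$ depends on some $s_a$, and $\Omega$ is infinite. So some constant-coefficient combination $X$ of the $\partial/\partial s_a$ has $Xu_j\ne0$ for all $j$. Note that $Xt=0$ and that $X$ commutes with $\partial_t$.

Let $\mathcal D$ be the ring of differential operators $\sum_lc_lX^l$ with $c_l\in\operatorname{Frac}R$. It has a division algorithm, so it is left Noetherian.

Put $\beta_j=r_j/r_0$ and $\gamma_j=\partial_tu_j/Xu_j$. For every series $g$, the function $\zeta_j=\beta_jg(u_j)$ satisfies
$$\partial_t\zeta_j=\Big(\gamma_jX+\frac{\partial_t\beta_j-\gamma_jX\beta_j}{\beta_j}\Big)\zeta_j.$$
By induction, $\partial_t^l\zeta_j=A_{jl}\zeta_j$ for operators $A_{jl}\in\mathcal D$ that do not depend on $g$.

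The vectors $(A_{1l},\dots,A_{nl})$, $l\ge0$, generate a finitely generated left submodule of $\mathcal D^n$. Hence there are $e\ge1$ and $P_0,\dots,P_{e-1}\in\mathcal D$ such that $A_{je}=\sum_{l<e}P_lA_{jl}$ for all $j$. Every sum $\zeta=\sum_j\zeta_j$ therefore satisfies
$$\partial_t^e\zeta=\sum_{l<e}P_l\,\partial_t^l\zeta.$$
Take $\zeta=t^k$, and let $c_l$ be the order-zero coefficient of $P_l$. Writing $(k)_l$ for the falling factorial, we obtain
$$(k)_e=\sum_{l<e}c_l\,t^{e-l}\,(k)_l.$$
This is a monic polynomial equation in $k$ over a field of characteristic zero. It cannot have infinitely many integer roots. ∎

**Lemma 3 (Additive relations).** Suppose that $\sum_jg_j(v_j)=\mathbf c^\top\boldsymbol\theta$, where $g_j\in t\,\Omega[[t]]$ and $\mathbf c\in\Omega^m$. Then there is $\boldsymbol\lambda\in\Omega^N$ such that $\mathbf L^\top\boldsymbol\lambda=\mathbf c$ and
$$g_j(v_j)=\lambda_jv_j-(\mathbf W^\top\boldsymbol\lambda)_j\,x_j\quad\text{for all }j.$$

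*Proof.* Define vectors of series by
$$\boldsymbol\lambda^\top=\big(g_1'(v_1),\dots,g_N'(v_N)\big)(\mathbf I-\mathbf W\mathbf Y)^{-1},\qquad \boldsymbol\mu=\mathbf W^\top\boldsymbol\lambda.$$
Then
$$g_j'(v_j)=\lambda_j-\mu_jf_j'(v_j). \tag{6}$$
The gradient of the assumed relation gives $\mathbf L^\top\boldsymbol\lambda=\mathbf c$. It remains to show that $\boldsymbol\lambda$ is constant, since the claim then follows by integrating (6).

Fix $i$. For large $k$, the derivation $\partial_{ik}$ kills $\mathbf c$. Applying it to the relation and using (4),
$$\mu_iv_i^k+\sum_j(\partial_{ik}g_j)(v_j)=0.$$
Take coordinates $(v_i,s_2,\dots,s_m)$ and differentiate in $s_a$. The term $j=i$ of the sum disappears, leaving
$$(\partial_{s_a}\mu_i)\,v_i^k\in\sum_{j\ne i}(\partial_{s_a}v_j)\,\Omega[[v_j]].$$
By Lemma 1, $v_j\notin\Omega[[v_i]]$ for $j\neq i$. Lemma 2 now gives $\partial_{s_a}\mu_i=0$ for each $a$. Thus $\mu_i\in\Omega[[v_i]]$, and by (6) also $\lambda_i\in\Omega[[v_i]]$.

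We can therefore write $\nabla\lambda_j=\alpha_j\nabla v_j$ with $\alpha_j\in R$. Differentiating $\mathbf L^\top\boldsymbol\lambda=\mathbf c$ gives the first equation of (5). The identities $\nabla\mu_i\wedge\nabla v_i=0$ give the others. By Lemma 1, $\boldsymbol\alpha=\mathbf 0$. ∎

### B.3 Proof of Proposition 3

**Step 1: Matching consumers.** Let $J$ be the set of $j$ for which $\tilde v_j\ne0$ and $\tilde f_j$ is not linear. Fix $i$. For large $k$, the derivation $\partial_{ik}$ kills $\tilde{\mathbf W}$ and all the slopes $\tilde z_{j1}$. Applying it to $S=\tilde S$ gives
$$q_iv_i^k=\sum_{j\in J}\tilde q_j\,(\partial_{ik}\tilde f_j)(\tilde v_j),$$
because the terms with $j\notin J$ vanish. Since $q_i\ne0$, Lemma 2 yields some $j\in J$ with $\tilde v_j\in\Omega[[v_i]]$.

Any two of the $v_i$ are part of a coordinate system, so a nonzero $\tilde v_j$ cannot serve two values of $i$. The assignment $i\mapsto j$ is therefore a bijection, and $J$ contains every consumer.

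Relabel the competing market by this bijection. Its design becomes a reordering $\tilde{\mathbf L}$ of $\mathbf L$. Both $\tilde v_i$ and $\tilde x_i$ are now series in $v_i$, and they are linearly independent over $\Omega$ by the definition of $J$.

**Step 2: Reduction to linear algebra.** Apply Lemma 3 to $\sum_j(\tilde x_j-x_j)=0$. We obtain $\boldsymbol\lambda$ with
$$\mathbf L^\top\boldsymbol\lambda=\mathbf 0,\qquad \tilde x_j=\lambda_jv_j+\epsilon_jx_j,\qquad \epsilon_j=1-(\mathbf W^\top\boldsymbol\lambda)_j. \tag{7}$$
Next apply Lemma 3 to each equation $\tilde v_i-\sum_{j\ne i}\tilde w_{ij}\tilde x_j=\tilde{\mathbf l}_i^\top\boldsymbol\theta$, and use the resulting vectors as the rows of a matrix $\mathbf C$. Then $\mathbf C\mathbf L=\tilde{\mathbf L}$. Since $v_j$ and $x_j$ are linearly independent, comparison with (7) gives
$$\tilde v_i=C_{ii}v_i-(\mathbf C\mathbf W)_{ii}\,x_i,\qquad C_{ij}=-\tilde w_{ij}\lambda_j,\qquad (\mathbf C\mathbf W)_{ij}=\tilde w_{ij}\epsilon_j\quad(j\ne i). \tag{8}$$

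Put $\mathbf M=\operatorname{diag}(\boldsymbol\epsilon)+\mathbf W\operatorname{diag}(\boldsymbol\lambda)$. By (8), $\mathbf C\mathbf M$ is diagonal. Its $i$-th entry is $\kappa_i=C_{ii}\epsilon_i+(\mathbf C\mathbf W)_{ii}\lambda_i$. This is the determinant of the linear map $(v_i,x_i)\mapsto(\tilde v_i,\tilde x_i)$, so $\kappa_i\ne0$ by Step 1.

**Step 3: Removing the ambiguity.** We now have $\mathbf L=\mathbf M\operatorname{diag}(\boldsymbol\kappa)^{-1}\tilde{\mathbf L}$. With $\eta_j=\lambda_j/\kappa_j$, this reads
$$\mathbf l_i=(\epsilon_i/\kappa_i)\,\tilde{\mathbf l}_i+\sum_jw_{ij}\eta_j\tilde{\mathbf l}_j.$$
The definition of $\boldsymbol\epsilon$ gives $\boldsymbol\lambda^\top\mathbf M=\boldsymbol\lambda^\top$, so $\boldsymbol\eta^\top\tilde{\mathbf L}=\boldsymbol\lambda^\top\mathbf L=\mathbf 0$. Thus $\boldsymbol\eta$ solves (2), and (S3) forces $\boldsymbol\eta=\mathbf 0$.

Hence $\boldsymbol\lambda=\mathbf 0$, $\mathbf M=\mathbf I$ and $\tilde{\mathbf l}_i=\kappa_i\mathbf l_i$. Proportional rows of a design are equal, so $\kappa_i=1$ and the relabeling lies in $\Gamma$. Then $\mathbf C=\mathbf I$, and (7)–(8) give $\tilde{\mathbf W}=\mathbf W$, $\tilde{\mathbf v}=\mathbf v$ and $\tilde{\mathbf x}=\mathbf x$. It follows that $\tilde f=f$. ∎

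## C From formal series to finitely many derivatives

### C.1 Proof of Theorem 1

Let the off-diagonal entries $w_{ij}$ be indeterminates, and put $E=\mathbb R(\mathbf W)$. The rank of a polynomial matrix over $E$ equals its rank at almost every real point. So Proposition 1(a) shows that $\mathbf L$ separates this $\mathbf W$, and Proposition 3 applies. Define the subfields
$$F_k=\mathbb R(\mathbf W,\mathbf z^k),\qquad \mathcal S_k=\mathbb R(S_\nu:1\le|\nu|\le k)\subseteq F_k.$$
We will show that every $\Gamma$-invariant element of $F_K$ lies in $\mathcal S_K$. Steps 2 and 3 adapt the prolongation argument from the formal theory of differential equations (Goldschmidt, 1967).

Define derivations $d_1,d_2$ of $F$ over $E$ by $d_az_{ik}=n_{ia}z_{i,k+1}$, where $n_{ia}\in F_1$ is the $a$-th entry of $\mathbf n_i$. In a smooth real market, $d_a$ is differentiation with respect to $\theta_a$ as the baseline moves. Real markets fill an open set of values of $(\mathbf W,\mathbf z^k)$ for each $k$, so the following identities hold in $F$:
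$$d_1d_2=d_2d_1,\qquad d_1n_{i2}=d_2n_{i1},\qquad d_aS_\nu=S_{\nu+\mathbf e_a}.$$
The $d_a$ extend uniquely to commuting derivations of an algebraic closure $\bar F$.

**Step 1: High-order coefficients.** By (4), $\partial S_\nu/\partial z_{ik}=q_i(\mathbf 0)\,\mathbf n_i^\nu$ when $|\nu|=k$. So for $|\nu|=k\ge2$,
$$S_\nu-\sum_iq_i(\mathbf 0)\,\mathbf n_i^\nu\,z_{ik}\in F_{k-1}.$$
For $k\ge N$, the $k$-th powers of $N$ pairwise independent binary linear forms are linearly independent, by the Vandermonde determinant. By Lemma 1 we can solve for the $z_{ik}$. Thus, as a compositum of fields,
$$F_k=F_{k-1}\,\mathcal S_k\qquad(k\ge N). \tag{9}$$

An automorphism of $\bar F$ that fixes every $S_\nu$ sends the universal market to a formal market with the same sales. By Proposition 3, it acts on $F$ as an element of the finite group $\Gamma$. An element transcendental over $\bigcup_k\mathcal S_k$ would have infinitely many images, so $F$ is algebraic over $\bigcup_k\mathcal S_k$.

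Let $e_k$ be the transcendence degree of $F_k$ over $\mathcal S_k$. The field $F_{N-1}$ is generated by $2N(N-1)$ elements, and (9) gives $F_k=F_{N-1}\mathcal S_k$ for $k\ge N$. Therefore $e_N\le2N(N-1)$, and $e_k=0$ for large $k$.

**Step 2: The sequence $e_k$ cannot pause.** Let $Z_k$ be the $F$-vector space of derivations $F_k\to F$ that vanish on $\mathcal S_k$. Its dimension is $e_k$. By (9), the restriction $Z_k\to Z_{k-1}$ is injective for $k\ge N$. We claim that, for $k\ge N$, if $Z_{k+1}\to Z_k$ is onto then so is $Z_{k+2}\to Z_{k+1}$.

Take $X\in Z_{k+1}$ and extend it arbitrarily to a derivation of $F$. The commutator $[d_a,X]$ restricts to an element of $Z_k$. By hypothesis, that restriction extends to some $V_a\in Z_{k+1}$. The derivation $U_a=V_a-[d_a,X]$ on $F_{k+1}$ vanishes on $F_k$.

By the Jacobi identity, $[d_1,[d_2,X]]=[d_2,[d_1,X]]$. Therefore, on $F_k$,
$$[d_1,V_2]-[d_2,V_1]=U_1d_2-U_2d_1.$$
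The left side belongs to $Z_k$, and the right side vanishes on $F_{k-1}$. By injectivity, both sides vanish. Evaluating at $z_{ik}$ gives $n_{i2}U_1z_{i,k+1}=n_{i1}U_2z_{i,k+1}$. Hence $U_az_{i,k+1}=n_{ia}c_i$ for some $c_i\in F$.

Change the extension of $X$ by subtracting $c_i$ from $Xz_{i,k+2}$. Now $[d_a,X]=V_a$ on all of $F_{k+1}$. For $u\in\mathcal S_{k+1}$ we get $Xd_au=d_aXu-V_au=0$. So $X$ vanishes on $\mathcal S_{k+2}$, which proves the claim.

It follows that, from $k=N$ onward, $e_k$ decreases strictly until it reaches zero. Hence $e_k=0$ for $k\ge2N^2-N$, and in particular for $k=K-1$ and $k=K$.

**Step 3: Excluding algebraic conjugates.** Let $\sigma:F_K\to\bar F$ be an embedding that fixes $\mathcal S_K$. Then $\sigma d_a=d_a\sigma$ on $\mathcal S_{K-1}$. Differentiating minimal polynomials extends this identity to the algebraic extension $F_{K-1}$.

Put $\mathcal A_{K-1}=F_{K-1}$, and $\mathcal A_k=F_K[z_{il}:K<l\le k]$ for $k\ge K$. Suppose that $\sigma$ is a ring homomorphism on $\mathcal A_k$ that commutes with the $d_a$ on $\mathcal A_{k-1}$. Then $d_a\sigma z_{i,k-1}=\sigma(n_{ia})\,\sigma z_{ik}$. Equating the two mixed derivatives, and using $d_1n_{i2}=d_2n_{i1}$, gives
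$$\sigma(n_{i1})\,d_2\sigma z_{ik}=\sigma(n_{i2})\,d_1\sigma z_{ik}.$$
Thus $d_a\sigma z_{ik}=\sigma(n_{ia})c_i$ for some $c_i\in\bar F$. Setting $\sigma z_{i,k+1}=c_i$ continues the induction.

The resulting homomorphism commutes with the $d_a$, so it fixes every $S_\nu$. Its values on $\mathbf W$ and the $z_{ik}$ define a formal market over $\bar F$ with sales $S$. By Proposition 3, $\sigma$ acts as an element of $\Gamma$.

Consequently, a $\Gamma$-invariant element of $F_K$ is algebraic over $\mathcal S_K$ and has no conjugate other than itself. It lies in $\mathcal S_K$.

**Step 4: Real markets.** Choose finitely many generators $P_r$ of the ring of $\Gamma$-invariant real polynomials in $\mathbf W$ and the slopes. They separate the orbits of $\Gamma$. When $\Gamma$ is trivial, take the coordinates themselves.

By Step 3, there are real polynomials $A_r$ and $B$ such that
$$B(j^KS)\,P_r=A_r(j^KS),\qquad B(j^KS)\ne0\ \text{ in }F.$$
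These are identities between polynomials in $\mathbf W$, $\mathbf z^K$ and the reciprocal determinant. They therefore hold in every real $C^K$ market.

Let $\Delta$ be the numerator of $B(j^KS)$. If $\Delta\ne0$ in the true market, then every market with the same $j^KS(\mathbf 0)$ has the same values of all $P_r$. This proves part 1. Taking $\mathcal R=(A_r/B)_r$ proves part 2.

For use in Corollary 1, we multiply $\Delta$ by $\prod_{i<j}(z_{i1}-z_{j1})$ and by the numerators of the $\|\mathbf n_i\|^2$. It remains nonzero. ∎

### C.2 Proof of Theorem 2

Take $E=\mathbb R$. Consider the polynomial ring over $F$ in unknowns $\tilde w_{ij}$ ($i\ne j$), $\tilde z_{ik}$ and $u$. Let $I$ be the ideal generated by
$$u\det\big(\mathbf I-\tilde{\mathbf W}\operatorname{diag}(\tilde z_{i1})\big)-1\qquad\text{and}\qquad \tilde S_\nu-S_\nu\quad(\nu\ne0),$$
where $u$ replaces the reciprocal determinant in $\tilde S_\nu$. Put
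$$\Pi=\prod_{\tau\in\Gamma}\Big(\sum_{i\ne j}(\tilde w_{\tau(i)\tau(j)}-w_{ij})^2+\sum_i(\tilde z_{\tau(i)1}-z_{i1})^2\Big).$$
Each prime ideal containing $I$ defines, over the fraction field of the quotient, a formal market with sales $S$. By Proposition 3, that prime contains $\Pi$. Hence some power of $\Pi$ lies in $I$.

This membership is a finite identity. Choose $K$ larger than every order of differentiation that occurs in it. Let $\Delta(\mathbf z^K)$ be a common denominator of its coefficients, multiplied by the extra factors from the end of C.1.

Now substitute a real market with $\Delta\ne0$ and any real competitor with the same $j^KS(\mathbf 0)$. All the generators in the identity vanish, so $\Pi=0$. Over $\mathbb R$, one of its sums of squares vanishes, which is the required conclusion. ∎

### C.3 Proof of Corollary 1

Under Theorem 1 or 2, the condition $\Delta\ne0$ persists when the baseline moves to a nearby $\boldsymbol\theta$. At each such point, the networks and slopes agree after some relabeling. The slopes are distinct and continuous, so one relabeling works for all small $\boldsymbol\theta$. Under Theorem 3, the same agreement is part of the conclusion.

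The Jacobians $\mathbf Y(\mathbf I-\mathbf W\mathbf Y)^{-1}\mathbf L$ of the two consumption vectors therefore agree. Along the design, $\tilde{\mathbf x}=\mathbf x+\mathbf c$ and $\tilde{\mathbf v}=\mathbf v+\mathbf W\mathbf c$ for a constant $\mathbf c$, and equality of total sales gives $\sum_ic_i=0$. Since $\mathbf n_i\ne\mathbf 0$,
$$\tilde f_i\big(v+(\mathbf W\mathbf c)_i\big)=f_i(v)+c_i$$
for all $v$ near its baseline value. Hence $\mathbf x^\star(\mathbf p)+\mathbf c$ solves the competitor's equations (1) for all $\mathbf p$ near $\mathbf p^0$. This proves part 1.

In part 2, the displayed identity extends to $\mathbb R$ by analyticity. Letting $v\to-\infty$ gives $\mathbf c=\mathbf 0$, and so $\tilde f=f$. ∎

## D Proof of Proposition 2

**(a)** Define $\tilde f_i(-p_i^0+l_i\theta)=S(\theta)/N$.

**(b)** Total sales have the form $c-\sum_i\beta_ip_i$ with $\beta_i>0$. Take $\tilde f_i(v)=c/N+\beta_iv$.

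**(c)** Work in deviations from the baseline. For $\tilde{\mathbf L}=\mathbf L$, system (2) is homogeneous, so we may scale $\boldsymbol\eta$ to be small. Its scale is the parameter of the family. By (2), $\sum_jw_{ij}\eta_j\mathbf l_j=\beta_i\mathbf l_i$ for some scalars $\beta_i$. Put
$$\mathbf C=\big(\mathbf I-\operatorname{diag}(\boldsymbol\beta)+\mathbf W\operatorname{diag}(\boldsymbol\eta)\big)^{-1},\qquad \boldsymbol\lambda^\top=\boldsymbol\eta^\top\mathbf C,\qquad \epsilon_j=1-(\mathbf W^\top\boldsymbol\lambda)_j.$$
Then $\mathbf C\mathbf L=\mathbf L$ and $\boldsymbol\lambda^\top\mathbf L=\mathbf 0$. The identities $\boldsymbol\lambda^\top\mathbf C^{-1}=\boldsymbol\eta^\top$ and $\mathbf C\mathbf C^{-1}=\mathbf I$ give
$$\lambda_j(1-\beta_j)=\epsilon_j\eta_j,\qquad C_{ij}(1-\beta_j)=-(\mathbf C\mathbf W)_{ij}\,\eta_j\quad(i\ne j).$$
Define $\tilde w_{ij}=(\mathbf C\mathbf W)_{ij}/\epsilon_j$ for $i\ne j$. Then $C_{ij}=-\tilde w_{ij}\lambda_j$. With $\tilde{\mathbf x}$ and $\tilde{\mathbf v}$ defined by (7) and (8),
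$$\tilde{\mathbf v}-\tilde{\mathbf W}\tilde{\mathbf x}=\mathbf C(\mathbf v-\mathbf W\mathbf x)=\mathbf L\boldsymbol\theta,\qquad \sum_j(\tilde x_j-x_j)=\boldsymbol\lambda^\top\mathbf L\boldsymbol\theta=0.$$

For small $\boldsymbol\eta$, the map $(v_j,x_j)\mapsto(\tilde v_j,\tilde x_j)$ is close to the identity. Locally it sends the graph of $f_j$ to the graph of an increasing function $\tilde f_j$ of the same smoothness, and the new equilibrium is regular. If $\eta_j\ne0$, then $\lambda_j\ne0$. Since $f_j''\ne0$ and $v_j$ is not constant, $\tilde x_j-x_j$ is not constant.

For an A/B test with arms $A$ and $B$, take $\boldsymbol\eta$ supported on $A$. System (2) reduces to $\sum_{j\in A}\eta_j=0$ and $\sum_{j\in A}w_{ij}\eta_j=0$ for $i\in B$. These $|B|+1$ equations have a nonzero solution when $|A|\ge|B|+2$.

**(d)** Put $A=e^{-p_1}$ and $B=e^{p_2}$, so that $AB<1$. The empty network gives total sales $\ln\frac{1+A}{1+B}$. For $w_{12}=w_{21}=-1$, equation (1) is solved by
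$$e^{x_1}=\frac{1+A}{1-AB},\qquad e^{-x_2}=\frac{1+B}{1-AB},$$
which gives the same total. Both slopes lie in $(0,1)$, so this equilibrium is regular. ∎

## E Proof of Theorem 3

We apply a Legendre transform to total sales. We then isolate one term by directional derivatives, as Diaconis and Shahshahani (1984) do for ridge functions.

**Step 1: The gradient of sales as a coordinate.** Put $t_j=\psi_j'(x_j)$, $\mathbf J=\operatorname{diag}(t_j)-\mathbf W$ and $\boldsymbol\xi=\nabla S$. Equation (1) gives $\partial\mathbf x/\partial\boldsymbol\theta=\mathbf J^{-1}$. Hence $\mathbf J^\top\boldsymbol\xi=\mathbf 1$, that is,
$$\xi_jt_j=1+(\mathbf W^\top\boldsymbol\xi)_j. \tag{10}$$
Differentiating once more,
$$\nabla^2S=-\mathbf J^{-\top}\operatorname{diag}\big(\xi_j\psi_j''(x_j)\big)\,\mathbf J^{-1}.$$
So nonsingularity means that $\xi_j\psi_j''\ne0$ for all $j$. The same then holds in any competitor with the same $S$, and $\boldsymbol\xi$ is a local coordinate system common to both markets.

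**Step 2: An additive identity.** Define $H_j(t)=tx-\psi_j(x)$, where $x$ solves $\psi_j'(x)=t$ near the baseline. Then $H_j$ is $C^{2N}$ and $H_j''=1/\rho_j$. By (1) and (10),
$$S+\boldsymbol\xi^\top\mathbf p=\sum_j\xi_jH_j(t_j).$$
The left side is the same function of $\boldsymbol\xi$ in both markets. Replace $\boldsymbol\xi$ by $\boldsymbol\xi/\xi_0$ and multiply by $\xi_0$. With $\Phi_j(a,b)=bH_j(a/b)$, we obtain on an open subset of $\mathbb R^{N+1}$
$$\sum_j\Phi_j\big(\xi_0+(\mathbf W^\top\boldsymbol\xi)_j,\ \xi_j\big)=\sum_j\tilde\Phi_j\big(\xi_0+(\tilde{\mathbf W}^\top\boldsymbol\xi)_j,\ \xi_j\big). \tag{11}$$

**Step 3: Isolating consumer $i$.** The two arguments of each term span a plane of linear forms, denoted $P_j$ on the left and $\tilde P_j$ on the right. In either plane, the forms that do not involve $\xi_0$ are the multiples of $\xi_j$. So $P_i$ differs from $P_j$ and $\tilde P_j$ for all $j\ne i$.

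Suppose that the $i$-th columns of $\mathbf W$ and $\tilde{\mathbf W}$ differ. Both diagonals are zero, so $P_i\ne\tilde P_i$ as well. For each of the $n=2N-1$ other terms of (11), choose a direction annihilated by its plane but not by $P_i$. Differentiating in all these directions leaves
$$Q(\partial_a,\partial_b)\,\Phi_i=0,$$
where $Q$ is a nonzero homogeneous polynomial of degree $n$.

For $n\ge2$ and $t=a/b$, we have
$$\partial_a^{\,n-k}\partial_b^{\,k}\,\Phi_i=b^{1-n}\,\frac{d^{\,n-2}}{dt^{\,n-2}}\big[(-t)^kH_i''(t)\big].$$
This is immediate for $n=2$. It follows by induction, because $\partial_a$ and $\partial_b$ send $b^{1-n}g^{(n-2)}(t)$ to $b^{-n}g^{(n-1)}$ and $-b^{-n}(tg)^{(n-1)}$, respectively.

Therefore $Q(1,-t)H_i''(t)$ is a polynomial near the baseline. So $\rho_i$ is rational there, and consumer $i$ is exceptional. If nobody is exceptional, then $\tilde{\mathbf W}=\mathbf W$, and (10) shows that the slopes $1/t_j$ agree at all nearby prices. ∎

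## F Proof of Theorem 4

Let $V$ be a closed square in the interior of $U$ that contains the support of $\omega$. For small $h$, we have $\mathbb E\widehat S=\varphi_h*S$ on $V$. Since $S$ is $C^s$ and $\varphi$ has order $s$,
$$\|\mathbb E\widehat S-S\|_{C^K(V)}=O(h^{s-K})=o(T^{-1/2}).$$
The variance of $\partial^\nu\widehat S$ is $O(T^{-1}h^{-2|\nu|-2})$, uniformly on $V$. The planar Sobolev embedding $H^{K+2}(V)\subset C^K(V)$ then gives
$$\|\widehat S-\mathbb E\widehat S\|_{C^K(V)}=O_P(T^{-1/2}h^{-K-3})=o_P(T^{-1/4}).$$

By Theorem 1, $\mathcal R_W(j^KS(\boldsymbol\theta))=\mathbf W$ at every $\boldsymbol\theta\in V$, and $\mathcal R_W$ is smooth near the compact set $j^KS(V)$. Let $\mathcal R_\nu$ denote its partial derivative in the argument $S_\nu$. Taylor expansion and integration by parts give
$$\widehat{\mathbf W}-\mathbf W=\int\chi\,(\widehat S-\mathbb E\widehat S)+o_P(T^{-1/2}),\qquad \chi=\sum_{1\le|\nu|\le K}(-1)^{|\nu|}\,\partial^\nu\big[\omega\,\mathcal R_\nu(j^KS)\big].$$
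The matrix-valued function $\chi$ has compact support, and it is continuous because $s\ge2K$.

Put $\chi_h(\boldsymbol\theta')=\int\chi(\boldsymbol\theta)\,\varphi_h(\boldsymbol\theta-\boldsymbol\theta')\,d\boldsymbol\theta$. The integral in the expansion equals
$$\frac{|U|}{T}\sum_t\Big(y_t\chi_h(\boldsymbol\theta_t)-\mathbb E\big[y_t\chi_h(\boldsymbol\theta_t)\big]\Big).$$
Since $\chi_h\to\chi$ uniformly, replacing $\chi_h$ by $\chi$ changes this centered average by a term of variance $o(1/T)$. The central limit theorem now gives a Gaussian limit with covariance $|U|^2\operatorname{Cov}\big(y_1\chi(\boldsymbol\theta_1)\big)$. ∎
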